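# A Keane–O'Brien theorem for exact sampling by Laplace transform inversion

Claude

*Autonomous unpublished manuscript*

**Abstract** The Laplace transform of a distribution $G$ on $(0,\infty)$ is a survival function, and draws from it can be used to approximate $G$. We characterize the classes of distributions on which one algorithm can turn an almost surely finite number of such draws into an exact draw from $G$. The criterion is a continuity condition together with a polynomial lower bound, and comes from an extension of the Keane–O'Brien theorem from coins to general spaces. Behind it is the fact that, for any family of input and target laws, an exact sampler exists if and only if the target has a non-negative unbiased estimator. We also study the number of draws, for classes whose densities are bounded above and below relative to a law with a positive and a negative moment. On such a class a single sampler competes with all others at every member: if some exact sampler has a finite moment of order $\kappa\le 1/2$ there, then ours has all moments of order below $\kappa$.

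**Keywords** Bernoulli factory · Exact simulation · Mixture model · Unbiased estimation

## 1 Introduction

Many distributions $G$ on $(0,\infty)$, the positive stable law among them, have an awkward distribution function and a simple Laplace transform

$$F(x)=\int_0^\infty e^{-xt}\,\mathrm dG(t).$$

Walker (2017) proposed to reach $G$ by simulation alone. The function $F$ is the survival function of the law $P$ with density

$$p(x)=\int_0^\infty t e^{-xt}\,\mathrm dG(t). \tag{1}$$

Feeding draws from $p$ to a recursion gives a distribution function $G_n$, and a draw from $G_n$ serves as an approximate draw from $G$.

We ask whether the approximation can be removed. Let $\mathcal G$ be a known class of distributions. An *exact sampler* for $\mathcal G$ reads independent draws from $p$, stops after an almost surely finite number $N$ of them, and returns a variable whose law is $G$, whichever member of $\mathcal G$ generated the draws. It has no other access to $F$.

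We prove, with no assumption on $\mathcal G$, that an exact sampler exists if and only if the following two conditions hold.

**(A)** For each $G\in\mathcal G$, the largest measure lying below all members of $\mathcal G$ in a weak neighbourhood of $G$ has mass tending to 1 as the neighbourhood shrinks.

**(B)** There are a probability measure $\mu$ and a measurable function $m(t)$, with values in $\{1,2,\dots\}$, such that each $G\in\mathcal G$ has a density $g$ with respect to $\mu$ satisfying

$$g(t)\ge \{F(1)-F(2)\}^{m(t)}\quad\text{for $\mu$-almost all }t.$$

For example, one algorithm samples exactly from every unimodal density lying above a given positive function. On the other hand, no algorithm does so for all exponential distributions. The same criterion holds for other kinds of input, and for coin flips it is the theorem of Keane and O'Brien (1994).

To study the size of $N$ we add a third condition, which implies (B).

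**(C)** The members of $\mathcal G$ have densities $1/B\le g\le B$ with respect to a probability measure $\mu$, and $\int (t^a+t^{-a})\,\mathrm d\mu<\infty$ for some $0<a\le1$.

Under (A) and (C) we construct an exact sampler, using $N^*$ draws, such that

$$\Pr\nolimits_G(N^*>n)\le \Pr\nolimits_G(N>k)+\sqrt{k/n}\,\log^5 n \tag{2}$$

for every other exact sampler, every $G\in\mathcal G$, all $k\ge1$ and all $n\ge n_1(B,\mu)$. This is a comparison at each $G$, and not only in the worst case. It follows from upper and lower bounds in terms of a single modulus of continuity of the inversion.

Section 2 reviews earlier work. Section 3 describes the constructions and Sect. 4 applies the results to examples. The theorems are stated in full and proved in Sect. 5.

## 2 Current sampling methods

Devroye (1981, 1986) gave exact generators which evaluate a characteristic function and use known analytic bounds for it. Ridout (2009) generates approximate variates by numerical inversion of the Laplace transform. These methods need values of the transform.

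The method of Walker (2017) needs only draws from (1). It is the recursion of Newton (2002), whose convergence has been studied by Tokdar et al. (2009), Martin and Tokdar (2009) and, for deconvolution, Favaro and Fortini (2024). These results concern the limit as the number of draws grows. The conversion of a sample of fixed size from one model into an approximate sample from another is studied by Axelrod et al. (2022) and Lou et al. (2024).

Exact conversion with a random sample size is the subject of the Bernoulli factory. Keane and O'Brien (1994) considered flips of a coin with unknown bias $u\in D\subset(0,1)$. They showed that a flip with bias $f(u)$ can be produced if and only if $f$ is constant, or $f$ is continuous and, for some $m$,

$$\min\{f(u),1-f(u)\}\ge\min\{u,1-u\}^m\quad\text{on }D.$$

Running times are studied by Nacu and Peres (2005) and Huber (2016). Morina et al. (2022) treat rational functions of dice, and Paes Leme and Schneider (2023) characterize the functions on $[0,1]^r$ which can be simulated from $r$ coins. These are the closest results to ours. In all of them the input and the output take finitely many values, and we know of no earlier characterization beyond that case.

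Jacob and Thiery (2015) use Bernoulli factories to obtain non-negative unbiased estimators. We go in the opposite direction. The difficulty is that such an estimator may be unbounded, which rules out rejection sampling. We get round this with a stopping rule known from the "extra head" problem (Liggett 2002; Holroyd and Peres 2005) and from Skorokhod embedding (Bertoin and Le Jan 1992; Last et al. 2014).

Two further devices are borrowed. Averaging a lower bound over subsamples is the idea of Nacu and Peres (2005), in the reverse martingale form of Łatuszyński et al. (2011). Choosing one term of a series at random is a standard way to remove bias; see Rhee and Glynn (2015).

## 3 New sampling technique

We begin in a general setting. Let $\mathcal P$ be any set of laws on a Polish space $\mathcal X$, with the weak topology. To each $P\in\mathcal P$ is attached a target law $G_P$ on a second Polish space.

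An *algorithm* reads independent draws $X_1,X_2,\dots$ from $P$ and may use independent randomization. It stops at a stopping time $N$, almost surely finite under each $P\in\mathcal P$, and returns a measurable function of what it has seen. It is an *exact sampler* if it returns a point $T$ with law $G_P$ for every $P$. It is a *non-negative unbiased estimator* if it returns a non-negative measure $W$ with $\mathrm E_PW(A)=G_P(A)$ for every $P$ and every Borel set $A$.

Write $|\nu|$ for the mass of a measure and $\bigwedge$ for the greatest lower bound of a family of measures. Fix a Borel set $E\subset\mathcal X^r$ such that $w(P)=P^r(E)$ is continuous on $\mathcal P$ with values in $(0,1/2]$. We call the family $(G_P)$ *regular* if it satisfies the following general forms of our two conditions.

**(A)** For each $P$, $\big|\bigwedge_{Q\in U}G_Q\big|\to1$ as the neighbourhood $U$ of $P$ in $\mathcal P$ shrinks.

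**(B)** The $G_P$ have densities $g_P$ with respect to one probability measure $\mu$, and $g_P(t)\ge w(P)^{m(t)}$ almost everywhere, for one measurable positive integer valued $m$.

For the Laplace transform we take $E=(1,2]$, so that $w=F(1)-F(2)$.

One remark settles questions of measurability. For a dominated family, $\bigwedge$ is given by the essential infimum of the densities, and so is attained on a countable subfamily. Choose such a subfamily for each set in a countable base of $\mathcal P$, and let $\mathcal P_0$ be their union. Then $\mathcal P_0$ is countable and dense, and for every non-empty open $U$,

$$\inf_{Q\in U\cap\mathcal P_0}g_Q\quad\text{is a density of}\quad\bigwedge_{Q\in U}G_Q. \tag{3}$$

**The general sampler.** Let $W_1,W_2,\dots$ be independent copies of a non-negative unbiased estimator. Let $u$ be an independent uniform variable on $(0,1)$, and put

$$\tau=\min\{k\ge1:\ |W_1|+\dots+|W_k|>k-u\}. \tag{4}$$

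We shall see that a draw from $W_\tau/|W_\tau|$ has law $G_P$. The rule needs no bound on $|W|$, and uses only the fact that $\mathrm E_P|W|=1$. Lemma 2 supplies a suitable $W$ for every regular family.

**The envelope sampler.** The rule (4) is not designed to save draws, so for (1) under (A) and (C) we use a second construction. For laws $Q,\tilde Q$ on $(0,\infty)$ define

$$d(Q,\tilde Q)=\sup_{0\le x<y}\Big|\sqrt{Q(x,y]}-\sqrt{\tilde Q(x,y]}\Big|.$$

For two laws of the form (1) we have $P(x,y]=F(x)-F(y)$, and

$$\tfrac12\|F-\tilde F\|_\infty\le d(P,\tilde P)\le\{2\|F-\tilde F\|_\infty\}^{1/2}. \tag{5}$$

By the continuity theorem and Pólya's theorem, weak convergence of $G$, weak convergence of $P$ and uniform convergence of $F$ are equivalent. So $d$ metrizes the weak topology on $\mathcal G$, and we identify $\mathcal G$ with the corresponding set $\mathcal P$.

The modulus which governs the cost is

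$$\omega_G(\epsilon)=1-\Big|\bigwedge\{\tilde G\in\mathcal G:\ d(P,\tilde P)<\epsilon\}\Big|.$$

Condition (A) says that $\omega_G(\epsilon)\to0$ as $\epsilon\to0$, for each $G$.

Let $\hat P_n$ be the empirical law of the first $n$ draws, and for $n\ge2$ put

$$\delta_n=\sqrt{3n^{-1}\log n},\qquad \epsilon_n=\sum_{j\ge0}\delta_{2^jn}.$$

Take versions of the densities with values in $[1/B,B]$, and define

$$U_n=\Big\{Q\in\mathcal P:\ d(Q,\hat P_n)<\inf_{\tilde Q\in\mathcal P}d(\tilde Q,\hat P_n)+2\epsilon_n\Big\},$$

$$\ell_n(t)=\inf_{Q\in U_n\cap\mathcal P_0}g_Q(t)-\frac{12B}{n}. \tag{6}$$

Given $2n$ draws, let $\bar\ell_n$ be the average of (6) over all their subsamples of size $n$.

## 4 Illustrations

### 4.1 The algorithm

Let $n_0$ be the least power of 2 with $n_0\ge12B^2$. To *try* a function $h\ge0$ with $\int h\,\mathrm d\mu\le1$ means to stop with probability $\int h\,\mathrm d\mu$ and, on stopping, to return a draw from the density proportional to $h$. The envelope sampler is as follows.

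- Take $n=n_0$ draws from $p$ and try $\ell_n$.
- If the algorithm has not stopped, take $n$ further draws and try
$$\frac{\ell_{2n}-\bar\ell_n}{1-\int\bar\ell_n\,\mathrm d\mu}. \tag{7}$$
- Double $n$ and repeat the previous step.

Theorem 4 shows that this is well defined and exact. It also shows that $\Pr_G(N^*>n)$ is at most about $\omega_G(n^{-1/2})$, and gives lower bounds in terms of $\omega_G$ for every exact sampler.

### 4.2 Illustrations

*Example 1* We start with the four families used by Walker (2017). Condition (B) has two simple consequences. The members of $\mathcal G$ are mutually absolutely continuous. Also, for each set $A$ which they charge, there is an $m$ with $G(A)\ge w^m$ throughout $\mathcal G$.

The first consequence rules out any class containing two different point masses, or two uniform laws with different supports.

For gamma laws with fixed shape $\alpha$, an exact sampler exists if and only if the set of permitted rates $b$ is bounded. Indeed, as $b\to\infty$ we have $w\sim\alpha/b$, while $G(1,\infty)$ decays exponentially. For $b\le b_0$ the Lebesgue density is at least $c(t)b^\alpha\ge c(t)w$, with $c(t)>0$, which gives (B). Continuity of the density in $b$ gives (A).

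The same answer holds for the parameter $\xi$ in the stable laws $F(x)=\exp(-\xi x^\alpha)$, with $0<\alpha<1$ fixed. As $\xi\to\infty$ we have $w\sim e^{-\xi}$, while

$$G(0,1]\le e^{\xi}F(\xi)=\exp(\xi-\xi^{1+\alpha}).$$

For $\xi\le\xi_0$, scaling and the power tail of the stable density give the lower bound $c(t)\xi\ge c(t)w/2$. Again (A) follows from continuity.

*Example 2* Let $\mathcal G$ consist of all unimodal Lebesgue densities on $(0,\infty)$ lying above a fixed positive measurable function. Condition (B) is immediate. If $\tilde g$ is unimodal and the distribution functions of $\tilde G$ and $G$ differ by at most $\epsilon$, then

$$\tilde g(t)\ge h^{-1}\big(\min\{G(t-h,t],\,G(t,t+h]\}-2\epsilon\big)^+ .$$

Let $\epsilon\to0$ and then $h\to0$. Lebesgue's differentiation theorem and Fatou's lemma give (A). So an exact sampler exists, although no mode, upper bound or smoothness is known.

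Condition (A) asks for more than estimability. On $(1,2)$ take the uniform density together with all densities proportional to $1-\frac12\mathbf 1_I$, where $I$ is a dyadic interval. This class is compact in total variation, so a minimum distance estimator is uniformly consistent in that metric. Yet $\omega_G(\epsilon)\ge1/2$ at the uniform law for every $\epsilon$, and no exact sampler exists.

*Example 3* Let $\mu$ be uniform on $[1,2]$ and $0<s\le1$. Take the densities with $1/2\le g\le2$ and $|g(t)-g(v)|\le|t-v|^s$.

For the upper bound on $\omega_G$, fix $t$ and use the Jackson polynomial

$$J_k(z)=z^{-4}\sin^4\{(2k+1)\arcsin z\}.$$

Let $K(v)$ be the density on $[1,2]$ proportional to $J_k(e^{-v}-e^{-t})$. Then $\int|v-t|K(v)\,\mathrm dv\le C/k$, and $K$ is a polynomial in $e^{-v}$ whose absolute coefficients sum to at most $C^k$. Hence

$$|g(t)-\tilde g(t)|\le Ck^{-s}+C^k\|F-\tilde F\|_\infty .$$

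Taking $k$ to be a small multiple of $\log(1/\epsilon)$ gives $\omega_G(\epsilon)\le C\{\log(1/\epsilon)\}^{-s}$.

For the lower bound, suppose $g$ satisfies the defining inequalities with strictly better constants. Let $\Lambda_1,\dots,\Lambda_{2k}$ be tent functions of height 1 on $2k$ equal subintervals. Consider those $\theta\in[-1,1]^{2k}$ for which $\sum\theta_j\Lambda_j$ is orthogonal to all polynomials of degree below $k$. An extreme point of this set has at least $k$ coordinates equal to $\pm1$.

For small $c$, the density $\tilde g=g+ck^{-s}\sum\theta_j\Lambda_j$ then lies in the class, at total variation distance of order $k^{-s}$ from $g$. Expanding $e^{-xt}$ about $t=3/2$ gives

$$|F(x)-\tilde F(x)|\le e^{-3x/2}\sum_{j\ge k}\frac{(x/2)^j}{j!}\le2^{-k}.$$

So $\omega_G(\epsilon)\asymp\{\log(1/\epsilon)\}^{-s}$. By Theorem 4, at each such $G$ the best possible order of $\Pr_G(N>n)$ is $(\log n)^{-s}$, and the envelope sampler attains it.

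*Example 4* Polynomial tails also occur. Let $\mu$ be the standard exponential law and $\gamma>0$. Take the densities $g(t)=\sum_{k\in\mathbb Z}c_kt^{ik}$ with $1/2\le g\le2$ and $|c_k|\le e^{-\gamma|k|}$ for $k\ne0$. Then

$$(1+x)F(x)=\sum_kc_k\,\Gamma(1+ik)\,(1+x)^{-ik}.$$

This is a Fourier series in $\log(1+x)$, and $|\Gamma(1+ik)|\ge e^{-\pi|k|/2}$. So $d(P,\tilde P)<\epsilon$ implies

$$|c_k-\tilde c_k|\le C\min\{e^{-\gamma|k|},\,\epsilon e^{\pi|k|/2}\}.$$

Summing over $k$ gives $\omega_G(\epsilon)\le C\epsilon^{2\kappa_0}$, where $\kappa_0=\gamma/(2\gamma+\pi)$.

Now compare $g=1$ with $\tilde g=1+\frac14e^{-\gamma k}\,\mathrm{Re}\{t^{ik}-\Gamma(1+ik)\}$. Their total variation distance is of order $e^{-\gamma k}$, while

$$d(P,\tilde P)\le\|\tilde p/p-1\|_\infty\le Ck^{3/2}e^{-(\gamma+\pi/2)k}.$$

Thus $\omega_\mu(\epsilon)=\epsilon^{2\kappa_0+o(1)}$. By Theorem 4, $N^*$ has all moments of order below $\kappa_0$, and at $G=\mu$ no exact sampler has a finite moment of order above $\kappa_0$.

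*Example 5* We finish with other inputs. For one coin with bias $u\in D\subset(0,1)$, take $w=u(1-u)$. Theorem 2 is then the Keane–O'Brien theorem.

For $r$ coins, we obtain a criterion on an arbitrary set $D\subset[0,1]^r$, boundary points included. A function $f:D\to[0,1]$ can be simulated if and only if

- $f$ is continuous, and
- each of $f$ and $1-f$ dominates on $D$ a finite non-negative combination of monomials $\prod u_i^{a_i}(1-u_i)^{b_i}$ which has the same zeros in $D$.

Sufficiency follows from Lemma 2 and Theorem 1. For necessity, continuity comes from the part of the proof of Theorem 2 dealing with (A). The probability of returning a given value by time $n$ is a combination of the stated kind. Its zero set is a union of faces of the cube and decreases with $n$, so it is eventually constant.

Theorem 2 also settles exact sampling in Gaussian deconvolution, with $w=P(0,1]$. The mixture densities are uniformly Lipschitz, so the inputs satisfy (A). For each $x$ there is an $m$ with $\varphi(x-t)\ge\{\Phi(1-t)-\Phi(-t)\}^m$ for all $t$. Jensen's inequality then shows that the inputs satisfy (B).

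## 5 Exactness and cost

### 5.1 Existence

The first lemma is a form of the extra head identity mentioned in Sect. 2. We include a proof.

**Lemma 1** *Let $(Y_i,V_i)$ be independent and identically distributed, with $V_i\ge0$ and $\mathrm EV_i=1$. Let $u$ be an independent uniform variable on $(0,1)$. Put $S_k=\sum_{i\le k}(V_i-1)$ and $\tau=\min\{k\ge1:S_k>-u\}$. Then $\tau<\infty$ almost surely, and*

$$\Pr(Y_\tau\in A)=\mathrm E[V_1;\,Y_1\in A].$$

*Proof* Let $M_k=\max_{1\le j\le k}S_j$, which is at least $-1$, and put $M_0=-1$. Given the pairs, $\tau>k$ has probability $M_k^-$. So

$$\Pr(\tau=k,\,Y_k\in A)=\mathrm E[M_{k-1}^--M_k^-;\,Y_k\in A].$$

Put $a_k=\min_{0\le j\le k}S_j$ and $b_k=\min_{1\le j\le k}S_j$, with $b_0=V_1$. Reverse the order of the first $k$ pairs. This turns $Y_k$ into $Y_1$, $M_k^-$ into $a_{k-1}-a_k$, and $M_{k-1}^-$ into $b_{k-1}-b_k$. Summing over $k\le K$, and using $b_K-a_K=b_K^+$, we get

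$$\Pr(\tau\le K,\,Y_\tau\in A)=\mathrm E[V_1-b_K^+;\,Y_1\in A].$$

A random walk with mean zero is either identically zero or has lower limit $-\infty$. Hence $b_K^+\to0$ almost surely. Since $b_K^+\le V_1$, dominated convergence applies. Taking $A$ to be the whole space shows that $\tau$ is finite. □

**Theorem 1** *For any $\mathcal P$ and any family $(G_P)$, an exact sampler exists if and only if a non-negative unbiased estimator exists.*

*Proof* Given a sampler, take $W$ to be the point mass at $T$.

Given an estimator, run it repeatedly on fresh draws. Put $V_i=|W_i|$, which has mean 1, and draw $Y_i$ from $W_i/V_i$, or arbitrarily if $V_i=0$. By Lemma 1, the rule (4) stops almost surely and $\Pr_P(Y_\tau\in A)=\mathrm E_PW_1(A)=G_P(A)$. □

**Lemma 2** *Suppose $(G_P)$ satisfies (A) and has densities $g_P$ with respect to a probability measure $\mu$. Suppose some algorithm returns a jointly measurable random function $\hat q(t)\ge0$ whose mean $q_P(t)$ satisfies the following:*

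- *for each $t$, $q_P(t)$ is finite and continuous in $P$;*
- *for each $P$ and $\mu$-almost all $t$, $q_P(t)\le g_P(t)$, and $q_P(t)>0$ whenever $g_P(t)>0$.*

*Then $(G_P)$ has a non-negative unbiased estimator.*

*Proof* Choose continuous $\phi_i:\mathcal X\to[0,1]$ such that

$$\rho(Q,\tilde Q)=\sum_{i\ge1}2^{-i}\Big|\int\phi_i\,\mathrm d(Q-\tilde Q)\Big|$$

metrizes weak convergence. For $Q\in\mathcal P_0$, put $f_Q=\max\{1,g_Q/q_Q\}$ where $q_Q>0$, and $f_Q=1$ elsewhere. For any law $R$ on $\mathcal X$ and $j\ge1$, define

$$h_j(R,t)=\min\Big\{j,\ \inf_{Q\in\mathcal P_0}\big[f_Q(t)+j\rho(R,Q)\big]\Big\}.$$

This function is at least 1, increases with $j$, and is Lipschitz in $R$ with constant $j$. For $P\in\mathcal P$ its limit is

$$h(P,t)=\lim_{\eta\downarrow0}\ \inf\{f_Q(t):Q\in\mathcal P_0,\ \rho(P,Q)<\eta\}.$$

By (3), the corresponding infimum of $g_Q$ is at most $g_P$ almost everywhere. It increases as $\eta\downarrow0$, and by (A) its integral tends to 1. It therefore tends to $g_P$ almost everywhere. Since $q_Q(t)$ is continuous in $Q$,

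$$h(P,t)=g_P(t)/q_P(t)\quad\text{for almost all $t$ with }q_P(t)>0. \tag{8}$$

Now let $n_j=j^24^j$ and $A_j(t)=h_j(\hat P_{n_j},t)-2^{-j}$. Let $\bar A_j$ be the average of $A_j$ over all subsamples of size $n_j$ from the first $n_{j+1}$ draws, and let $\bar A_0=0$.

The mean of $n$ values sampled from $[0,1]$, with or without replacement, has variance at most $1/(4n)$. So the average $\rho$-distance between a subsample and the full sample is at most $1/(2\sqrt{n_j})$. Hence, for every possible data set,

$$\bar A_j\le h_j(\hat P_{n_{j+1}},\cdot)+\frac{j}{2\sqrt{n_j}}-2^{-j}=h_j(\hat P_{n_{j+1}},\cdot)-2^{-j-1}\le A_{j+1}.$$

Thus $D_j=A_j-\bar A_{j-1}\ge0$ for all $j\ge1$. The same variance bound gives $|\mathrm E_PA_j(t)-h_j(P,t)|\le2^{1-j}$. Since $\mathrm E_P\bar A_j=\mathrm E_PA_j$, it follows that

$$\sum_{j\ge1}\mathrm E_PD_j(t)=h(P,t).$$

Choose $J=j$ with probability $2^{-j}$, compute $D_J$, and compute $\hat q$ from fresh draws. Return

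$$W(\mathrm dt)=2^JD_J(t)\,\hat q(t)\,\mu(\mathrm dt).$$

By (8), its density has mean $g_P(t)$ for almost all $t$ with $q_P(t)>0$. Where $q_P(t)=0$ we have $\hat q(t)=0$ almost surely, and $g_P(t)=0$ almost everywhere. Tonelli's theorem completes the proof. □

**Theorem 2** *Every regular family $(G_P)$ has an exact sampler. If the family of inputs $(P)_{P\in\mathcal P}$ is itself regular, for the same $w$, then only regular families have exact samplers.*

*Proof* Let $(G_P)$ be regular. Choose $M=j$ with probability $2^{-j}$ and take $M$ blocks of $r$ draws. Put $\hat q(t)=2^M$ if $m(t)=M$ and all the blocks lie in $E$, and $\hat q(t)=0$ otherwise. Then $q_P(t)=w(P)^{m(t)}$, so Lemma 2 and Theorem 1 give an exact sampler.

For the converse, take an exact sampler and let

$$K_n(x_1,\dots,x_n;A)=\Pr(N\le n,\,T\in A\mid x_1,\dots,x_n).$$

These kernels increase with $n$, and $\int K_n\,\mathrm dP^n$ increases to $G_P$.

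To prove (A), fix $P$ and $0<\eta<1$, and choose $n$ with $\Pr_P(N>n)\le\eta$. Since the inputs satisfy (A), there is a neighbourhood $U$ of $P$ for which $\lambda=\bigwedge_{Q\in U}Q$ has mass at least $1-\eta/n$. The measure $\int K_n\,\mathrm d\lambda^n$ lies below $G_Q$ for every $Q\in U$. Its mass is at least $1-2\eta$, because $\lambda^n\le P^n$ and $|\lambda^n|\ge1-\eta$.

To prove (B), now let $\lambda$ and $m_0$ be the measure and the exponent in condition (B) for the inputs. Let $\lambda_j$ be the restriction of $\lambda$ to $\{m_0\le j\}$, and put $\nu_j=\int K_j\,\mathrm d\lambda_j^j$. Since $P\ge w(P)^j\lambda_j$,

$$G_P\ge w(P)^{j^2}\nu_j\quad\text{for all $P$ and $j$}.$$

Suppose $\nu_j(A)=0$ for all $j$. By monotonicity of the kernels, $K_n(\cdot\,;A)$ vanishes $\lambda_j^n$-almost everywhere for all large $j$. It therefore vanishes $\lambda^n$-almost everywhere, and so $G_P(A)=0$.

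Hence every $G_P$ is absolutely continuous with respect to the probability measure $\mu$ proportional to $\sum2^{-j}\nu_j$. For almost every $t$ there is a least $j$ with $(\mathrm d\nu_j/\mathrm d\mu)(t)>0$, and a least $i\ge1$ for which this value is at least $2^{-i}$. As $w\le1/2$, condition (B) holds with $m(t)=j^2+i$. □

**Theorem 3** *A class $\mathcal G$ of distributions on $(0,\infty)$ has an exact sampler based on draws from (1) if and only if it satisfies (A) and (B) of Sect. 1.*

*Proof* The function $w=F(1)-F(2)=\int e^{-t}(1-e^{-t})\,\mathrm dG$ is continuous with values in $(0,1/4]$. By Theorem 2 it is enough to show that the inputs are regular.

Every density (1) is decreasing. So $\|F-\tilde F\|_\infty\le\epsilon$ implies

$$\tilde p(x)\ge h^{-1}\{F(x)-F(x+h)-2\epsilon\}^+ .$$

As $\epsilon\to0$, the integral of the right side tends to $h^{-1}\int_0^hF$. This tends to 1 as $h\to0$, which proves (A).

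For $x\le j$, Jensen's inequality gives

$$p(x)\ge P(j,j+1]=\int e^{-jt}(1-e^{-t})\,\mathrm dG\ge\int\{e^{-t}(1-e^{-t})\}^j\,\mathrm dG\ge w^j .$$

So (B) holds relative to the standard exponential law, with exponent $\lceil x\rceil$. □

### 5.2 The number of draws

From now on (C) is assumed. Constants $C$ depend only on $B$, $a$ and $\mu$, as does the meaning of "small $\epsilon$".

**Lemma 3** *Let $R$ be the empirical law of any $2n$ points, $n\ge2$, and $\tilde R$ that of a uniformly chosen subsample of size $n$. Then $\Pr\{d(R,\tilde R)>\delta_n\}\le6/n$. Consequently*

$$\Pr\nolimits_G\{d(\hat P_n,P)>\epsilon_n\}\le12/n.$$

*Proof* Suppose an interval contains $k\ge1$ of the points, $H$ of which are in the subsample. Then $H$ has the law of the number of successes in $k$ draws without replacement from a population of which half are successes. By Hoeffding (1963), $\Pr(|H-k/2|>y)\le2e^{-2y^2/k}$. Also

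$$\Big|\sqrt{H/n}-\sqrt{k/(2n)}\Big|\le|H-k/2|\sqrt{2/(nk)}.$$

So the left side exceeds $\delta_n$ with probability at most $2e^{-n\delta_n^2}=2n^{-3}$. Intervals pick out at most $3n^2$ non-empty subsets of the points, and the first claim follows.

By exchangeability, the same bound applies to $d(\hat P_n,\hat P_{2n})$. Sum it over $n,2n,4n,\dots$, and note that $d(\hat P_k,P)\to0$ almost surely by the Glivenko–Cantelli theorem. □

The next lemma says that the likelihood ratios in a small ball lie close to a space of low dimension.

**Lemma 4** *Fix $G\in\mathcal G$ and a small $\epsilon$, and put $L=\log(1/\epsilon)$. There are a vector $e=(e_1,\dots,e_D)$ of orthonormal functions in $L^2(P)$, with $D\le CL^2$, and a function $0\le\Psi\le C$ with $\int\Psi\,\mathrm dP\le C\epsilon^2$, having the following property. For every $\tilde G\in\mathcal G$ with $d(P,\tilde P)<\epsilon$ there is a $c\in\mathbb R^D$ such that*

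$$|c|^2\le C\epsilon^2L^5\quad\text{and}\quad|\tilde p/p-1-c\cdot e|\le\Psi .$$

*Proof* By (C), $1-F(x)\le Cx^a$ and $F(x)\le Cx^{-a}$. Put $R=\epsilon^{-2/a}$ and

$$J=\{x\in[1/R,R]:\ p(x)\ge\epsilon^2/R\}.$$

Then $J$ is an interval and $P(J^c)\le C\epsilon^2$. On $J$ we have $p(x)\le1/x\le R$. Cut $J$ at the points where $x$ or $p(x)$ is an integer power of 2. This gives at most $CL$ intervals $I$. Each lies in some $[y,2y]$ with $2y\ge1/R$, and satisfies $\sup_Ip\le2\inf_Ip$.

The function $\tilde p-p$ is analytic in the right half plane, where it is bounded by $1/\mathrm{Re}\,z$. On the disc with centre $3y/2$ and radius $y$ it is therefore bounded by $4R$. By Cauchy's estimates, its Taylor polynomial $\pi_I$ of degree $k$ about $3y/2$ has error at most $4R\,2^{-k}$ on $I$. Choose $k\le CL$ so that this is at most $\epsilon^4/R$. Then

$$|\tilde p-p-\pi_I|\le\epsilon^2p\quad\text{on }I.$$

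For any subinterval $I'$ of $I$, the bounds $d(P,\tilde P)<\epsilon$ and $\tilde P\le B^2P$ give

$$|\tilde P(I')-P(I')|\le(1+B)\,\epsilon\sqrt{P(I)}.$$

So $\pi_I$ has a primitive which is bounded on $I$ by $C\epsilon\sqrt{P(I)}$. Markov's polynomial inequality states that $\sup_I|\Pi'|\le2(\deg\Pi)^2|I|^{-1}\sup_I|\Pi|$. Applying it to this primitive,

$$\int_I\frac{\pi_I^2}{p}\le CL^4\epsilon^2\,\frac{P(I)}{|I|\inf_Ip}\le CL^4\epsilon^2 .$$

Consider the functions which vanish off $J$ and, on each $I$, equal a polynomial of degree at most $k$ divided by $p$. They form a space of dimension at most $CL^2$ which does not depend on $\tilde G$. Let $e$ be an orthonormal basis of it, and let $c\cdot e$ be the function equal to $\pi_I/p$ on each $I$. Summing the last display over $I$ gives the bound on $|c|^2$. Finally, take $\Psi=\epsilon^2+B^2\mathbf 1_{J^c}$. □

**Theorem 4** *Let $\mathcal G$ satisfy (A) and (C).*

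*(a) The envelope sampler is exact. For all $G\in\mathcal G$ and $n\ge2$,*

$$\Pr\nolimits_G(N^*>n)\le\omega_G\Big(C\sqrt{n^{-1}\log n}\Big)+C/n .$$

*(b) Let $\epsilon$ be small and put $\bar\epsilon=\epsilon\log^4(1/\epsilon)$. For every exact sampler and every $G\in\mathcal G$,*

$$\omega_G(\epsilon)\le\Pr\nolimits_G(N>k)+\bar\epsilon\sqrt k\qquad(k\ge1), \tag{9}$$

$$\omega_G(\epsilon)\le4\,\bar\epsilon^{\,2\kappa}\,\mathrm E_GN^\kappa\qquad(0<\kappa\le1/2). \tag{10}$$

*Proof* (a) The set $U_n$ is open and non-empty. So for $n\ge n_0$ we have $\ell_n\ge0$ and $\int\ell_n\,\mathrm d\mu<1$.

Suppose a subsample of size $n$ has empirical law within $\delta_n$ of $\hat P_{2n}$. Since $\epsilon_n=\delta_n+\epsilon_{2n}$, the triangle inequality shows that the set $U_n$ computed from this subsample contains $U_{2n}$. The infimum in (6) for the subsample is then at most that for the full sample. By Lemma 3 the other subsamples form a fraction at most $6/n$, and for them the infimum is at most $B$. Hence, for every data set,

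$$\bar\ell_n\le\Big(\ell_{2n}+\frac{6B}{n}\Big)+\frac{6B}{n}-\frac{12B}{n}=\ell_{2n}.$$

So (7) is non-negative with integral at most 1, and the algorithm is well defined.

Let $\mathcal E_n$ be the $\sigma$-field generated by $\hat P_n$ and $X_{n+1},X_{n+2},\dots$. We claim that, for $n=n_0,2n_0,4n_0,\dots$,

$$\Pr\nolimits_G(N^*\le n,\,T\in A\mid\mathcal E_n)=\int_A\ell_n\,\mathrm d\mu . \tag{11}$$

This holds at $n_0$ by construction. Suppose it holds at $n$. Since $\mathcal E_{2n}\subset\mathcal E_n$, exchangeability shows that the same event has probability $\int_A\bar\ell_n\,\mathrm d\mu$ given $\mathcal E_{2n}$. In particular, the algorithm continues with conditional probability $1-\int\bar\ell_n\,\mathrm d\mu$. The function (7) is $\mathcal E_{2n}$-measurable, so the next step adds $\int_A(\ell_{2n}-\bar\ell_n)\,\mathrm d\mu$. This proves (11) at $2n$.

With probability at least $1-12/n$ we have $d(\hat P_n,P)\le\epsilon_n$. On this event $U_n$ contains $P$ and lies in the open ball of radius $4\epsilon_n$ about $P$. By (3), the infimum in (6) is then the density of a measure below $G$ with mass at least $1-\omega_G(4\epsilon_n)$. Off this event the infimum lies between 0 and $B$. Taking expectations in (11) therefore gives

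$$\Pr\nolimits_G(N^*\le n,\,T\in A)\le G(A),$$

$$\Pr\nolimits_G(N^*>n)\le\omega_G(4\epsilon_n)+12(B+1)/n .$$

By (A), $N^*$ is almost surely finite. The law of $T$ is a probability measure below $G$, and so equals $G$. Since $\epsilon_n\le C\sqrt{n^{-1}\log n}$, the bound for general $n$ follows on rounding down to a power of 2 and enlarging $C$.

(b) Let $\tilde P$ range over the members of $\mathcal P_0$ with $d(P,\tilde P)<\epsilon$, and put

$$\tilde Z_n=\prod_{i\le n}\frac{\tilde p(X_i)}{p(X_i)},\qquad V_n=\sup_{\tilde P}\,(1-\tilde Z_n)^+ .$$

Exactness at $\tilde G$, and a change of measure on each event $\{N=n\}$, give

$$\tilde G(A)=\mathrm E_G[\tilde Z_N;\,T\in A]\ge\mathrm E_G[1-V_N;\,T\in A].$$

The right side is a measure which does not depend on $\tilde G$. So, by (3),

$$\omega_G(\epsilon)\le\mathrm E_GV_N. \tag{12}$$

Write $\phi=\tilde p/p-1$. It has mean zero under $P$, and $1+\phi\ge B^{-2}$. Hence

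$$1-\tilde Z_n\le-\log\tilde Z_n\le-\sum_{i\le n}\phi(X_i)+C\sum_{i\le n}\phi(X_i)^2 .$$

Apply Lemma 4 and let $M_n=\sum_{i\le n}\{e(X_i)-\int e\,\mathrm dP\}$. Uniformly in $\tilde P$ we obtain

$$V_n\le C\epsilon L^{5/2}|M_n|+\sum_{i\le n}H(X_i),$$

where

$$H=C\Big\{\Psi+\int\Psi\,\mathrm dP+\epsilon^2L^5|e|^2\Big\},\qquad\int H\,\mathrm dP\le C\epsilon^2L^7.$$

Since $V_n\le1$, it follows that

$$V_n^2\le C\epsilon^2L^5|M_n|^2+2\sum_{i\le n}H(X_i).$$

Let $\sigma$ be a bounded stopping time. Wald's identities give $\mathrm E_G|M_\sigma|^2\le D\,\mathrm E_G\sigma$ and $\mathrm E_G\sum_{i\le\sigma}H(X_i)=\mathrm E_G\sigma\int H\,\mathrm dP$. Thus, for small $\epsilon$,

$$\mathrm E_GV_\sigma^2\le C\epsilon^2L^7\,\mathrm E_G\sigma\le\bar\epsilon^{\,2}\,\mathrm E_G\sigma . \tag{13}$$

Now $V_N\le\mathbf 1\{N>k\}+V_{\min(N,k)}$, so (12) and (13) give (9).

For (10), fix $0<v<1$ and take $k=\lfloor v^2/\bar\epsilon^{\,2}\rfloor$. By (13) and Chebyshev's inequality,

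$$\Pr\nolimits_G(V_N>v)\le\Pr\nolimits_G(N>k)+\frac{\bar\epsilon^{\,2}}{v^2}\,\mathrm E_G\min(N,k)\le2\,\mathrm E_G\min\Big\{1,\frac{\bar\epsilon^{\,2}N}{v^2}\Big\}.$$

Integrate over $v$. Since

$$\int_0^1\min\{1,y^2/v^2\}\,\mathrm dv\le2\min\{1,y\}\le2y^{2\kappa},$$

inequality (10) follows from (12). □

**Corollary** *Let $\mathcal G$ satisfy (A) and (C). Let $N$ be the number of draws of any exact sampler, and let $G\in\mathcal G$.*

*(i) Inequality (2) holds.*

*(ii) If $\mathrm E_GN^\kappa<\infty$ for some $0<\kappa\le1/2$, then $N^*$ has all moments of order below $\kappa$ under $G$.*

*(iii) If $\omega_G(e^{-y})$ is positive and regularly varying as $y\to\infty$, then*

$$\Pr\nolimits_G(N^*>n)\sim\omega_G(n^{-1/2})\quad\text{and}\quad\liminf_{n\to\infty}\frac{\Pr_G(N>n)}{\Pr_G(N^*>n)}\ge1 .$$

*Proof* For (i) and (ii), put $\epsilon=C\sqrt{n^{-1}\log n}$ in (9) and (10) and use Theorem 4(a).

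For (iii), Theorem 4(a) and regular variation give $\Pr_G(N^*>n)\le\{1+o(1)\}\,\omega_G(n^{-1/2})$. In (9) take $k=n$ and $\epsilon=n^{-1/2-\eta}$. The term $\bar\epsilon\sqrt n$ is then negligible beside any regularly varying function of $\log n$. Letting $\eta\downarrow0$ gives

$$\liminf_{n\to\infty}\frac{\Pr_G(N>n)}{\omega_G(n^{-1/2})}\ge1.$$

This applies to every exact sampler, including the envelope sampler. □

## 6 Discussion

The draws which Walker's recursion uses to approximate $G$ can be made to yield $G$ itself precisely on the classes satisfying (A) and (B). Condition (A) can fail on a class which is uniformly estimable. Condition (B) can fail on a family with a single parameter. It also shows that the location of any atom must be known in advance, which Walker (2017) noted for his recursion.

Theorem 1 may be the part of most use elsewhere. To show that an exact sampler exists, it is enough to find a non-negative unbiased estimator, and its mass need not be bounded.

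There are three limitations. First, we count draws and not arithmetic; the infima and subsample averages may be expensive to compute. Second, the negative results concern algorithms which see $F$ only through draws from (1), and do not apply to one which is given a formula for $F$. Third, the comparison of moments stops at order $1/2$. On a smooth parametric class other samplers can be much faster than the envelope sampler. For a mixture of two known laws with weight in $[1/3,2/3]$, for instance, the results of Nacu and Peres (2005) give exponential tails. We do not know a description of the optimal cost for general classes in that range.
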